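# The minimum age of long, frequent status updates over a line of HARQ relays

Claude

*Autonomous unpublished manuscript*

**Abstract.** Updates of $K$ symbols from an alphabet of size $q$ are generated at Poisson rate $\lambda$ and must cross $n$ memoryless erasure links in series. The erasure rates are arbitrary, and packet headers are not charged. Let $L(a)$ be the explicit first-order time needed to carry $a$ symbols across the line, and let $S=L(K)-L(0)$. If $L(2K)\le q^{\sqrt K}$, we show that the minimum average age over all causal network codes is $\frac12(L(K)+L(2K))$, to within $1/\lambda+O(S\ln K/\sqrt K)$. Periodic sampling with first-come first-served relays attains this value. Relays that forward greedily and resolve each collision by preempting or discarding cannot go below $L(K)+S/2$, up to the same error. On long lines of identical links this is strictly worse. Finally, as $K\to\infty$ at fixed load $\lambda S$, we find the age under preemption on every line and under blocking on lines of identical links.

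## I. Introduction

The freshness of a monitor's information is usually measured by the average age [1],

$$\Delta=\limsup_{\tau\to\infty}\frac1\tau\,\mathbb E\int_0^\tau\Delta(t)\,dt ,$$

where $\Delta(t)=t-u(t)$ and $u(t)$ is the generation time of the newest update delivered by time $t$. Najm, Yates and Soljanin [2] computed $\Delta$ for Poisson updates of $K$ symbols sent over one erasure channel with hybrid ARQ (HARQ). Their transmitter is an M/G/1/1 queue, so an arrival during service forces it to preempt or to discard. Their comparisons favor discarding over preempting, and infinite incremental redundancy (IIR) over fixed redundancy (FR). Later work optimized over particular families of single-link schemes [3]–[5].

A more basic question lies behind these comparisons. How small can the age be when neither the code nor the queue is prescribed, and does either preempting or discarding reach that value? Relays sharpen the question. A relay can forward an update before decoding it, and the symbols of an update spread out as they travel. Two updates that leave the source well apart can therefore collide downstream.

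The multihop age results we know of treat an update as an indivisible packet. For exponential service, preemption is optimal [6] and its age is known [7]; see also [8]. For new-better-than-used service, [6] finds the optimum up to an additive gap. For store-and-forward IIR that gap has order $nK$, while the optimum found below has order $n+K$. The delay of coded transmission over erasure lines is studied in [9]–[11], without an age objective.

This paper determines the optimal age of long, frequent updates on erasure lines with arbitrary erasure rates. To illustrate, take $n$ links with a common erasure rate $\delta$, and fix $\delta$ and $\lambda$. With free headers and $L(2K)\le q^{\sqrt K}$, Theorems 1 and 2 give

$$\Delta^*=\frac{n+\frac32K+(1+\sqrt2)\sqrt{\delta Kn}}{1-\delta}+O\big((\sqrt K+\sqrt n)\ln K\big).\tag{1}$$

The lower bound allows nonlinear coding across updates, unlimited memory and feedback, advance knowledge of the erasures, and wrong guesses by the monitor. The relays that attain it never drop anything. As $q\to\infty$, feedback is unnecessary (Theorem 3).

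If each relay instead acts like the transmitter of [2], the best rule for choosing between preempting and discarding has $3$ in place of $1+\sqrt2$ in (1) (Theorem 4). We also solve the two pure rules as $K\to\infty$ and $\lambda S\to\rho\in(0,\infty)$ (Theorems 5 and 6). For identical links with $n\gg K$, the normalized excess age $(\Delta-L(0))/S$ tends to $e^\rho/\rho$ under preemption and to $2+e^{-\rho}/\rho$ under blocking.

Several tools are borrowed. The description of coded relays as tandem queues comes from [9], [12], and the link between tandem queues and last-passage percolation is classical [13]. The function $L$ is the last-passage shape function [14], [15]. We need an error bound for it that is uniform over all lines, and derive one by the stationary coupling method of [16]. Lemma 4 is a finite-time cut-set bound in the spirit of [17]. The thinning produced by blocking is a coarsening process known in statistical physics [18], [19].

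Section II gives the model, and Section III the service time of one update. Section IV proves the lower bound and Section V attains it. Section VI treats M/G/1/1 relays, and Section VII compares the formulas.

## II. Preliminaries

### A. Model

Node $0$ is the source and node $n$ is the monitor. In slot $t$, the interval $(t-1,t]$, link $j$ carries one $q$-ary symbol from node $j-1$ to node $j$. The symbol is erased with probability $\delta_j\in(0,1)$, independently over links and slots. Put $p_j=1-\delta_j$.

Updates are generated by a Poisson process of rate $\lambda$. Their contents are independent and uniform on $q^K$ values. The last update generated in slot $s$ receives the *stamp* $s$ and is available at time $s$; others from that slot are ignored. We measure age from stamps, which changes it by less than one. Initially $u(0)=0$.

The *state* consists of all stamps, erasures and random seeds, past and future. It is independent of the contents. In a *causal scheme*:

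- Every node knows the state, the symbols it has received, and those received by all nodes downstream. The source also knows the contents stamped so far.
- In slot $t$, a node sends any function of what it knew at time $t-1$.
- At each integer time $t$, the monitor may name one update with stamp at most $t$ and guess its content. The update is *delivered* if the guess is right.

Let $\Delta^*$ be the infimum of $\Delta$ over causal schemes. Our constructions use the state only through link acknowledgments and headers. A header identifies the update, or marks the slot idle, and lists any coding coefficients. As in [2], headers cost no channel uses.

We say that link $j$ serves an update with *IIR* if each unerased slot gives node $j$ one new symbol of it whenever node $j-1$ began the slot with more symbols of it than node $j$. This is the ideal rateless code of [2]. For every $q$, it is realized exactly by repeating each symbol until it is acknowledged.

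The constants $C,c$ and those in $O(\cdot)$ are absolute from here on, and $K$ exceeds an absolute constant. Geometric variables take values in $\{1,2,\dots\}$.

### B. The latency function

For $\eta>\eta_0:=1/\min_jp_j$ and $a\ge0$, define

$$M(\eta)=\sum_{j=1}^n\frac{\eta-1}{p_j\eta-1},\qquad L(a)=\inf_{\eta>\eta_0}\{a\eta+M(\eta)\}.\tag{2}$$

Then $L(0)=\sum_j1/p_j$ is the mean travel time of one symbol. For identical links,

$$L(a)=\frac{a+n+2\sqrt{\delta an}}{1-\delta}.\tag{3}$$

For $a>0$, let $\theta(a)$ be the minimizer in (2), and let $\sigma(a)=\sqrt a\,\theta(a)$. We write

$$S=L(K)-L(0),\qquad P=L(2K)-L(K),\qquad\sigma=\sigma(K).$$

A subscript $j$ on $L$, $S$ or $\sigma$ refers to the line formed by the first $j$ links, with $L_0(0)=0$.

**Lemma 1.** *The function $\theta$ decreases, $\sigma(\cdot)$ increases, and $L$ is concave. Moreover,*

$$a\theta(a)\le L(a)-L(0)\le2a\theta(a),\qquad\sum_j\delta_j/p_j^2\le\sigma(a)^2 .$$

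*For $a\le a'$, both $\sigma_j(a)$ and $L_j(a')-L_j(a)$ are nondecreasing in $j$.*

*Proof.* The minimizer solves $|M'(\theta)|=a$, where $|M'(\eta)|=\sum_j\delta_j/(p_j\eta-1)^2$. Both $|M'(\eta)|$ and $\eta^2|M'(\eta)|$ decrease in $\eta$. The latter equals $\sigma(a)^2$ at $\theta(a)$ and tends to $\sum_j\delta_j/p_j^2$ at infinity. The bounds on $L$ follow by integrating $L'(a)=\theta(a)=\sigma(a)/\sqrt a$. Adding a link increases $|M'|$, and hence $\theta(a)$. ∎

In particular,

$$0<P\le S,\qquad\sqrt K\,\sigma\le S\le2\sqrt K\,\sigma,\qquad\sigma(mK)\le\sqrt m\,\sigma\quad(m\ge1).$$

## III. Service time through the line

Suppose that symbols are available at the source from time $s$ and every link serves them with IIR. The $k$th symbol crosses link $j$ at time

$$T^s(k,j)=\text{the first unerased slot of link $j$ after }\max\{T^s(k-1,j),\,T^s(k,j-1)\},\tag{4}$$

where $T^s(0,j)=T^s(k,0)=s$. These times are nondecreasing in $s$.

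Since erasures are memoryless, the waiting times $w(k,j)$ in (4) are independent geometric variables with means $1/p_j$. Thus $T^s(k,j)-s$ is the *last-passage time* $G(k,j)$. This is the largest sum of $w$ along a path from $(1,1)$ to $(k,j)$ whose steps raise one coordinate by one.

We use one elementary bound repeatedly. If independent geometric variables $X_i$ have total variance at most $v^2$, with $v\ge1$, then

$$\mathbb P\Big(\max_k\Big|\sum_{i\le k}(X_i-\mathbb EX_i)\Big|\ge xv\Big)\le3e^{-x/8}.\tag{5}$$

Indeed, a geometric variable of mean $\mu$ satisfies $\ln\mathbb Ee^{z(X-\mu)}\le2z^2\mu(\mu-1)$ for $|z|\le1/(4\mu)$. Each mean is at most $2v$, so Doob's inequality with $z=\pm1/(8v)$ gives (5).

**Lemma 2.** *For every line, every integer $a\ge1$ and every $x\ge0$,*

$$\mathbb P\big(|G(a,n)-L(a)|>x\sigma(a)\big)\le Ce^{-cx}.$$

*Proof.* We may assume $x\ge1$. Write $y=x\sigma(a)$, $\theta=\theta(a)$, $L=L(a)$ and $F(\eta)=a\eta+M(\eta)$. We discard a bounded number of events, each of probability at most $Ce^{-cx}$.

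*Stationary arrays.* For $\eta>\eta_0$, add independent geometric boundary weights $w(k,0)$ of mean $\eta$ and $w(0,j)$ of mean $(\eta-1)/(p_j\eta-1)$, with $w(0,0)=0$. Couple them so that the former increase and the latter decrease with $\eta$. Let $G^\eta\ge G$ be the passage time from $(0,0)$.

The increments $G^\eta(k,n)-G^\eta(k-1,n)$ are i.i.d. geometric with mean $\eta$. This is the discrete Burke property [20]. To check it, let $I,J$ be independent with the laws of $w(k,0),w(0,j)$. Their failure probabilities multiply to $\delta_j$, so $\min(I,J)$ has the law of $w=w(k,j)$ and is independent of $I-J$. Hence the outgoing increments $w+(I-J)^+$ and $w+(J-I)^+$ of a cell have the joint law of its incoming increments $I,J$. Induction over cells proves the claim.

The variance of $G^\eta(0,n)$ is $\eta(\eta-1)|M'(\eta)|$. It is at most $4\sigma(a)^2$ when $\eta\ge(\theta+\eta_0)/2$. By (5), for each value of $\eta$ used below we may assume

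$$\begin{aligned}\max_{k\le a}|G^\eta(k,n)-G^\eta(0,n)-k\eta|&\le y/2&&\text{if }\eta\le3\theta,\\ |G^\eta(0,n)-M(\eta)|&\le y/2&&\text{if }\eta\ge(\theta+\eta_0)/2.\end{aligned}\tag{6}$$

Taking $\eta=\theta$ gives the upper bound $G(a,n)\le G^\theta(a,n)\le L+y$.

*The lower bound.* Define $h>0$ by $F(\theta+h)=L+3y$. Suppose first that $h\ge\theta$. Since $F'(\eta)\ge a(1-\theta^2/\eta^2)$ for $\eta\ge\theta$, we get $3y\ge a\theta/2$. Lemma 1 and (5) then give

$$G(a,n)\ge G(1,n)\ge L(0)-y\ge L-13y .$$

Now let $h<\theta$. Because $F'(\theta)=0$ and $F''$ decreases, $F(\theta+2h)\le L+12y$. For the same reason, $F(\theta-h)\ge L+3y$ if $\theta-h>\eta_0$. We proceed in three steps.

*Step 1: some $G(k,n)$ is large.* Rotate the $a\times n$ array of weights by $180^\circ$ and build stationary arrays $\tilde G^\eta$ on it. Reversing the links does not change $F$. By (6),

$$\tilde G^{\theta+h}(a,n)\ge L+2y>\tilde G^\theta(a,n).$$

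A path through $(0,1)$ gains no weight when $\eta$ increases. So a maximal path for $\theta+h$ begins $(1,0),\dots,(m,0),(m,1)$ for some $m\ge1$. By (5), its boundary weight is at most $m(\theta+h)+y$. The rest has weight at most $G(k,n)$, where $k=a+1-m$. As $\theta+h\le2y$,

$$G(k,n)\ge L-(a-k)(\theta+h)-y.\tag{7}$$

*Step 2: this $k$ is close to $a$.* By (6) with $\eta=\theta+2h$, we have $G(k,n)\le L+13y-(a-k)(\theta+2h)$. Comparison with (7) gives $h(a-k)\le14y$.

*Step 3: from $k$ to $a$.* We choose $\eta\in[\theta-2h,\theta)$ so that $G^\eta(a,n)\ge L+2y$. If $\theta-\eta_0\ge2h$, take $\eta=\theta-h$ and use (6). Otherwise take $\eta$ so close to $\eta_0$ that $\mathbb P(G^\eta(0,n)<L+2y)\le e^{-x}$.

Now $G^\eta(a,n)>G^\theta(a,n)$, and a path through $(1,0)$ gains no weight when $\eta$ decreases. So a maximal path for $\eta$ passes through $(0,1)$. It must meet a maximal path from $(1,1)$ to $(k,n)$. Exchanging the two paths after a common point gives

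$$G(a,n)-G(k,n)\ge G^\eta(a,n)-G^\eta(k,n)\ge(a-k)\eta-y.$$

Adding (7) yields $G(a,n)\ge L-3h(a-k)-2y\ge L-44y$. Rescaling $x$ completes the proof. ∎

**Lemma 3.** *There is an absolute constant $C_0\ge1$ such that, for $\varepsilon:=C_0\sigma\ln K$, the following holds with probability at least $1-K^{-2}$. For all $j\le n$ and $a\in\{K,2K\}$,*

$$|G(1,j)-L_j(0)|\le\varepsilon,\qquad|G(a,j)-L_j(a)|\le\varepsilon .$$

*Proof.* By Lemma 1, (5) applies with $v=\sigma$ to the partial sums of $w(1,\cdot)$ and of $w(a,\cdot)$. This gives the first bound.

Both $G(a,j)-\sum_{l\le j}w(a,l)$ and $L_j(a)-L_j(0)$ are nondecreasing in $j$, and the latter lies in $[0,4\sqrt K\sigma]$. Split $\{1,\dots,n\}$ into at most $4\sqrt K+1$ intervals, on each of which the latter varies by at most $\sigma$. Apply Lemma 2 at the endpoints with $x=C\ln K$, and use monotonicity in between. ∎

Note that $\varepsilon=O(S\ln K/\sqrt K)$ on every line.

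## IV. A lower bound for all causal schemes

The idea is that one update needs time $L(K)$ and two need time $L(2K)$. Each tooth of the age curve then starts above $L(K)$ and ends above $L(2K)$. Some care is needed because a scheme may select updates with lucky erasure patterns or lucky contents.

### A. Information carried by the line

**Lemma 4.** *Fix the state and all contents stamped before $s$. Everything the monitor observes before time $T^s(k,n)$ is determined by the symbols sent in a fixed set of $k-1$ link-slot pairs.*

*Proof.* Trace the maxima in (4) backward from $(k,n)$ to $(1,1)$. This gives $1=k_0\le k_1\le\dots\le k_n=k$ such that the traced path uses symbols $k_{j-1},\dots,k_j$ on link $j$. Put $t_0=s$ and $t_j=T^s(k_j,j)$. Link $j$ has exactly $k_j-k_{j-1}$ unerased slots strictly between $t_{j-1}$ and $t_j$. Fix the symbols in these slots, $k-1$ in all.

We show by induction on $t$ that the knowledge of node $j$ is determined at each time $t<t_j$. Contents learned by the source before $t_0$ are fixed. Any other new item is a symbol received in slot $t$ by a node $l\ge j$, and then $t<t_l$. If $t>t_{l-1}$, that symbol is one of those we fixed. Otherwise it is a function of what node $l-1$ knew at time $t-1<t_{l-1}$. ∎

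### B. Average age calculation

For real $x$, let $d_m(x)$ be the first time by which $m$ different updates with stamps at least $x$ have been delivered. Since $\Delta(t)$ is the length of $\{x\in(0,t]:d_1(x)>t\}$,

$$\int_0^\tau\Delta(t)\,dt=\int_0^\tau\big(\min\{d_1(x),\tau\}-x\big)\,dx.\tag{8}$$

**Lemma 5.** *Let $A,Q>0$. Suppose that for each window $W=(v,v+Q]$, $v\ge0$, there is a random $\xi\ge0$ with $\mathbb E\xi\le\bar\xi$ such that*

$$d_1(x)\ge x+A-\xi,\qquad d_2(x)\ge x+A+Q-\xi\qquad(x\in W).$$

*Then $\Delta\ge A+Q/2-\bar\xi$.*

*Proof.* Let $z$ be the smallest stamp in $W$ whose update is delivered at time $d_1(z)$. If there is none, let $z=v+Q$.

For $x\in W$ with $x\le z$, we have $d_1(x)=d_1(z)\ge z+A-\xi$. For $x\in W$ with $x>z$, we have $d_1(x)\ge d_2(z)\ge z+A+Q-\xi$. In both cases

$$d_1(x)-x\ge A-\xi+\big((z-x)\bmod Q\big).$$

The right side averages to $A-\xi+Q/2$ over $W$, whatever $z$ is. Sum in (8) over consecutive windows that end before $\tau-A-Q$, and let $\tau\to\infty$. ∎

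**Theorem 1.** *If $L(2K)\le q^{\sqrt K}$, then for every $\lambda$ every causal scheme has*

$$\Delta\ge\frac{L(K)+L(2K)}2-O(\varepsilon).$$

*Proof.* Let $\Lambda=L(2K)$ and $r=\lceil4\sqrt K\rceil$. For an integer $s$ and $m\in\{1,2\}$, consider the event

$$E_{s,m}=\big\{d_m(s)<\min\{T^s(mK-r,n),\,s+\Lambda\}\big\}.$$

Condition on the state and on the contents stamped before $s$. By Lemma 4, there are at most $q^{mK-r}$ possible lists of guesses made from time $s$ until this minimum. Each list has at most $\Lambda+1$ entries. Any $m$ fixed guesses about different updates with stamps at least $s$ are all right with probability $q^{-mK}$. Therefore

$$\mathbb P(E_{s,m})\le(\Lambda+1)^2q^{-r},\qquad\text{so}\qquad\Lambda\,\mathbb P(E_{s,m})\le4\cdot2^{-\sqrt K}.\tag{9}$$

Since $d_m(s)\ge s$ always, we have $d_m(s)\ge s+L(mK)-\xi_{s,m}$, where

$$\xi_{s,m}=\big(s+L(mK)-T^s(mK-r,n)\big)^++\Lambda\mathbf 1_{E_{s,m}} .$$

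Lemma 1 gives $L(mK)-L(mK-r)\le r\,\theta(K/2)\le8\sigma$. By Lemma 2, the first term of $\xi_{s,m}$ thus exceeds $x\sigma$ with probability at most $Ce^{-cx}$.

Cover a window $(v,v+P]$ by a grid of integers with spacing $b=\lceil\sigma\rceil$, starting at $\lfloor v\rfloor$. The grid has $O(\sqrt K)$ points. Let $\xi=b+\max\xi_{s,m}$, the maximum being over the grid and $m\in\{1,2\}$. The tail bound and (9) give $\mathbb E\xi=O(\sigma\ln K)$.

As $d_m$ is nondecreasing, $d_m(x)\ge x+L(mK)-\xi$ throughout the window. Apply Lemma 5 with $A=L(K)$ and $Q=P$. ∎

## V. Optimal HARQ systems

In both schemes below, the source samples its freshest update at times $iP'$, $i\ge1$. It sends a dummy if it has none. Let $D_i$ be the time from $iP'$ until sample $i$ or a later one is delivered. These times do not depend on the stamps, and a sample has mean age at most $1/\lambda$ when it is taken. Applying (8) to the sampling times gives

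$$\Delta\le\frac{P'}2+\sup_i\mathbb ED_i+\frac1\lambda.\tag{10}$$

### A. Infinite Incremental Redundancy

**Theorem 2.** *Let $P'=\lceil P+\sigma\rceil$, and let every link serve the samples with IIR in first-come first-served order, dropping none. Then, on every line,*

$$\Delta\le\frac{L(K)+L(2K)}2+\frac1\lambda+O(\sigma).$$

*Consequently, if $L(2K)\le q^{\sqrt K}$,*

$$\Big|\Delta^*-\frac{L(K)+L(2K)}2\Big|\le\frac1\lambda+O\Big(\frac{S\ln K}{\sqrt K}\Big).\tag{11}$$

*Proof.* Number the symbols of successive samples consecutively. They obey (4), except that the symbols of sample $i$ become available at time $iP'$. Unrolling the recursion gives

$$D_i=\max_{1\le m\le i}\{G_m-(m-1)P'\},$$

where $G_m$ is the passage time through the symbols of samples $i-m+1,\dots,i$. It has the law of $G(mK,n)$.

Concavity gives $L(mK)\le L(K)+(m-1)P$. By Lemma 2,

$$\begin{aligned}\mathbb ED_i-L(K)&\le\sum_{m\ge1}\mathbb E\big(G(mK,n)-L(mK)-(m-1)\sigma\big)^+\\&\le C\sigma\sum_{m\ge1}\sqrt m\,e^{-c(m-1)/\sqrt m}=O(\sigma).\end{aligned}$$

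The first claim follows from (10). Theorem 1 then gives (11). ∎

Substituting (3) in (11) proves (1).

### B. Fixed Redundancy

We use FR in the sense of [3]: each sample gets a fixed number of channel uses, and there is no feedback. Here the timetable is shifted from link to link.

**Theorem 3.** *Let $q$ be a prime power. Let $\hat L$ and $\hat\varepsilon$ be computed with $p_j(1-1/q)$ in place of $p_j$. There is an FR scheme without feedback for which*

$$\Delta\le\frac{\hat L(K)+\hat L(2K)}2+\frac1\lambda+O(\hat\varepsilon).$$

*For a given line and $K$, $\hat L\to L$ and $\hat\varepsilon\to\varepsilon$ as $q\to\infty$.*

*Proof.* Each node sends uniformly random linear combinations of the symbols it holds of the scheduled sample [12]. If its rank exceeds that of the next node, an unerased combination raises the latter rank with probability at least $1-1/q$. By coupling slot by slot, the ranks dominate the symbol counts of IIR links with success probabilities $p_j(1-1/q)$. It suffices to analyze those links, and we drop the hats.

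Put $P'=\lceil P+2\varepsilon+1\rceil$ and $u_j=\lceil L_j(K)+\varepsilon\rceil$. Reserve link $j$ for sample $i$ during

$$\big(iP'+u_j-P',\ iP'+u_j\big].$$

Measure time from $iP'$ and ignore the right ends of these windows for now. The sample then finishes link $j$ at time

$$\max\Big\{H(1,j),\ \max_{l\le j}\big[u_l-P'+H(l,j)\big]\Big\},\tag{12}$$

where $H(l,j)$ is the passage time from $(1,l)$ to $(K,j)$. The sample is delivered by time $u_n$ if (12) is at most $u_j$ for every $j$.

By Lemma 3, $H(1,j)\le u_j$ for all $j$ with probability at least $1-K^{-2}$. For the other terms, regard the weights as those of symbols $K+1,\dots,2K$ in an array whose first $K$ symbols have fresh independent weights. In that array, $G(K,l)+H(l,j)\le G(2K,j)$. By Lemmas 3 and 1, with probability at least $1-K^{-2}$, for all $l\le j$,

$$u_l-P'+H(l,j)\le L_j(2K)+3\varepsilon+1-P'\le L_j(K)+\varepsilon\le u_j .$$

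So a sample fails with probability at most $2K^{-2}$. Failures are independent, since the samples use disjoint windows. Thus $\mathbb ED_i\le u_n+O(P'K^{-2})$, and (10) gives the bound. The limits follow from the continuity of (2) and its minimizer in the $p_j$. ∎

## VI. Lines of M/G/1/1 relays

We now give each of the nodes $0,\dots,n-1$ the queue of [2]. Node $j-1$ becomes busy with an update when it receives the first symbol of it; the source becomes busy when it admits it. The node serves the update with IIR, without pausing, until the $K$th symbol has crossed link $j$.

If another update reaches a busy node, the node must preempt its current update or discard the new one. A discarded update still completes its incoming link, but its symbols are ignored. The monitor decodes when it has $K$ symbols.

A *loss policy* is any rule for making these choices and for timing admissions at the source. Under a loss policy, an update that is admitted at time $s$ and delivered follows $T^s$ exactly.

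For $s<s'$, say that $s'$ *collides with $s$ at link $j$* if $T^{s'}(1,j-1)<T^s(K,j)$. Call $s$ *typical* if, for all $j$, the times $T^s(1,j)-s$ and $T^s(K,j)-s$ are within $\varepsilon$ of $L_j(0)$ and $L_j(K)$, respectively.

**Lemma 6.** *A time is typical with probability at least $1-K^{-2}$. For times at least $S+3\varepsilon$ apart, typicality depends on disjoint sets of slots. If $s<s'$ are typical, they collide at link $j$ when $s'-s<S_j-3\varepsilon$, and they do not when $s'-s\ge S_j+3\varepsilon$.*

*Proof.* The first claim is Lemma 3. By induction on $j$, deciding whether $s$ is typical requires only the slots of link $j$ in

$$\big(s+L_{j-1}(0)-\varepsilon,\ s+L_j(K)+\varepsilon\big].$$

The other two claims now follow from $L_j(K)-L_{j-1}(0)=S_j+1/p_j$ and $1/p_j\le\varepsilon$. ∎

### A. The best loss policy

**Theorem 4.** *On every line, every loss policy has*

$$\Delta\ge L(K)+S/2-O(\varepsilon).$$

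*Some loss policy has $\Delta\le L(K)+S/2+1/\lambda+O(\varepsilon)$.*

*Proof.* We use Lemma 5 with $A=L(K)$ and $Q=S$. Cover $[v,v+2S]$ by a grid of spacing $b=\lceil\sigma\rceil$ starting at $\lfloor v\rfloor$. Let $\zeta$ be the largest of $|T^s(1,n)-s-L(0)|$ and $|T^s(K,n)-s-L(K)|$ over the grid. By (5) and Lemma 2, $\mathbb E\zeta=O(\varepsilon)$.

Take $x\in(v,v+S]$, and let $s$ be the last grid point not exceeding $x$. Then

$$d_1(x)\ge T^s(K,n)\ge s+L(K)-\zeta .$$

Let $s_2\ge s$ be the admission time of the update delivered at $d_2(x)$. Node $n-1$ holds one update at a time, so $T^{s_2}(1,n)>d_1(x)$. Every grid point $s'\le s+S-2\zeta$ has $T^{s'}(1,n)\le d_1(x)$, and hence $s'<s_2$. So some grid point lies between $s+S-2\zeta-b$ and $s_2$. Monotonicity gives

$$d_2(x)=T^{s_2}(K,n)\ge x+S+L(K)-3\zeta-2b .$$

The lower bound follows with $\xi=3\zeta+2b$.

For the upper bound, sample with period $P'=\lceil S+3\varepsilon\rceil$ and always preempt. By Lemma 6 and monotonicity in $s$, sample $i$ is delivered within $L(K)+\varepsilon$ whenever $iP'$ and $(i+1)P'$ are typical. The sampling times are typical independently, so $\mathbb ED_i\le L(K)+\varepsilon+O(P'K^{-2})$. Now use (10). ∎

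The restriction to loss policies thus costs $(S-P)/2$, up to the error terms. For identical links this equals $(2-\sqrt2)\sqrt{\delta Kn}/(1-\delta)$. For fixed $\delta$ and $\lambda$, it dominates the errors as $K\to\infty$ with $n\gg\ln^2K$.

### B. Preemption

In the rest of this section, every update is offered to the source at its stamp. Either all nodes preempt, giving age $\Delta_{\rm P}$, or all nodes discard, giving the blocking age $\Delta_{\rm B}$.

**Theorem 5.** *Let $K\to\infty$ along any sequence of lines, with $\lambda S\to\rho\in(0,\infty)$. Then*

$$\Delta_{\rm P}=L(0)+\frac{e^\rho}{\rho}S+o(S),\qquad\Delta_{\rm B}\le\Delta_{\rm P}+o(S).$$

*Proof.* It suffices to estimate $\mathbb E\Delta(t)$ along every sequence $t=t(K)$ with $t_0/S\to\infty$, where $t_0=t-L(K)$.

We first show that $(\Delta(t)-L(0))/S$ is uniformly integrable under either rule. Consider the intervals $(t_0-(20i+20)S,\ t_0-(20i+10)S]$, $i\ge0$, that lie in positive time. With probability bounded away from zero, such an interval contains exactly three stamps, all typical and more than $2S$ apart. The middle update is then delivered by time $t$. These events are independent by Lemma 6, so the upper tail is geometric. For the lower tail, monotonicity and (5) give

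$$\mathbb P(\Delta(t)\le L(0)-y)\le\mathbb P(G(1,n)\le L(0)-y)\le3e^{-y/(8\sigma)}.$$

Next, map each stamp $s$ to $(s-t_0)/S$. The images converge to a Poisson process of rate $\rho$. With probability tending to one, any fixed number of stamps around $t_0$ are typical, and so is the time $\lceil t_0+2\varepsilon\rceil$. In that case nothing stamped after this time is delivered by $t$. A typical update stamped before $t_0-\varepsilon$ is delivered by $t$ unless it is dropped. Hence, up to $o(1)$ in probability, $(\Delta(t)-L(K))/S$ is the distance from $0$ back to the last point that is never dropped.

Under preemption, let $s'$ be the stamp following $s$. The first symbol of any update newer than $s$ reaches node $j$ at time $T^{s'}(1,j)$. So $s$ survives exactly when $s'$ never collides with it. By Lemma 6, the survivors in the limit are the points *followed* by a gap longer than $1$. These are the successful updates of a preemptive M/D/1/1 queue with unit service time. That queue has average age $e^\rho/\rho$ ([2, Theorem 5], [21]), which proves the first claim.

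Under blocking, Lemma 6 shows that in the limit every point *preceded* by a gap longer than $1$ survives. These points form the mirror image of the previous process. A stationary point process has the same law for its forward and backward distances from $0$. Additional survivors can only reduce the age, so the second claim follows. ∎

### C. Blocking

Under blocking, node $j-1$ acts like a counter with dead time $S_j$, which grows along the line. This suggests the following *coalescence rule* for points on a line. Raise a level continuously from $0$, and erase a point when the level reaches its distance to the nearest living point on its left.

Identity (13) below is of the kind known for such processes [18], [19]. We give a direct proof, using a factorization like that into Hall words [22] and Spitzer's rotation argument [23].

**Lemma 7.** *Apply the rule, up to level $1$, to a stationary renewal process. Assume its gap $Y$ has a density, finite variance and $\mathbb P(Y>1)>0$. Let $Z_m$ be a sum of $m$ independent gaps. The mean distance from $0$ back to the last survivor is*

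$$\frac{\mathbb E(Y^2)}{2\,\mathbb E(Y)}+\sum_{m\ge1}\frac1m\,\mathbb E\big(Z_m\mathbf 1\{Z_m\le1\}\big).$$

*Proof.* Gaps longer than $1$ split the points into finite clusters, so the rule is well defined. The fate of a point depends only on the gaps to its left. While a point lives, the points to its right evolve as if nothing preceded it. Hence the survivors form a renewal process. Let $\phi$ and $\psi$ be the Laplace transforms of $Y$ and of the surviving gap $\hat Y$.

Identify a finite *word* of gaps $(y_1,\dots,y_m)$ with the points $0,y_1,y_1+y_2,\dots$, and call $\sum_iy_i$ its length. Ties have probability zero and are ignored. Run the rule on a nonempty word in isolation, without stopping at level $1$. Call the word

- a *span* if its last point is alive at level $1$ and no interior point is;
- a *block* if its last point outlives every interior point.

The last point of a block is erased at the level equal to the length of the block.

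Exactly one cyclic rotation of a word is a block. To see this, close the word into a circle and run the rule until one point remains. The circle and a given rotation evolve identically until the endpoint of that rotation is erased. So the rotation is a block exactly when it starts at the remaining point. Under the product law of the gaps, the lengths of blocks therefore have the atomless measure

$$\nu(dy)=\sum_{m\ge1}\frac1m\,\mathbb P(Z_m\in dy).$$

Every word factors uniquely into a sequence of spans followed by a sequence of blocks whose lengths decrease and are at most $1$. To obtain the factorization, first cut at the points alive at level $1$. Then repeatedly cut at the longest-lived point to the right of the last cut. Conversely, in any such concatenation each piece evolves as it does in isolation, because its left endpoint lives long enough. So the same cuts are recovered.

Now integrate $e^{-z\cdot\text{length}}$, for $z>0$, over all words, including the empty one. Requiring $r$ blocks to have decreasing lengths contributes a factor $1/r!$. Therefore

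$$\frac1{1-\phi(z)}=\frac1{1-\psi(z)}\,\exp\Big(\int_0^1e^{-zy}\,\nu(dy)\Big).\tag{13}$$

Multiply by $z$, take logarithms and differentiate at $z=0$. This gives

$$\frac{\mathbb E(\hat Y^2)}{2\,\mathbb E(\hat Y)}=\frac{\mathbb E(Y^2)}{2\,\mathbb E(Y)}+\int_0^1y\,\nu(dy).$$

The left side is the required mean distance. ∎

**Theorem 6.** *Let the links be identical. Let $K\to\infty$ with $\lambda S\to\rho\in(0,\infty)$ and $K/(K+2\sqrt{\delta Kn})\to\kappa\in[0,1]$. Then $\Delta_{\rm B}=L(0)+g(\rho,\kappa)S+o(S)$, where*

$$g(\rho,\kappa)=1+\frac{(\kappa\rho+1)^2+1}{2\rho(\kappa\rho+1)}+\sum_{m\ge1}\frac1m\,\mathbb E\big(Z_m\mathbf 1\{Z_m\le1\}\big)$$

*and $Z_m-m\kappa$ is Erlang with $m$ stages of rate $\rho$. In particular,*

$$g(\rho,1)=1+\frac1\rho+\frac{\rho}{2(\rho+1)},\qquad g(\rho,0)=2+\frac{e^{-\rho}}\rho .$$

*Proof.* By the proof of Theorem 5, we only need to identify the survivors in the limit. An update accepted by nodes $0,\dots,j-1$ follows $T^s$ on the first $j$ links. Node $j-1$ discards an arriving update exactly when it collides at link $j$ with the last update that this node accepted.

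A typical stamp survives if its predecessor is typical and more than $2S$ earlier. Stamps before it then have no effect on stamps after it. So, with probability as close to one as we wish, we may restrict attention to a bounded number of typical stamps. We may also assume that their rescaled pairwise distances differ from each other, from $\kappa$ and from $1$ by a fixed positive amount.

By (3), $S_1/S\to\kappa$. Node $0$ therefore acts in the limit as an M/D/1/1 blocking queue with service time $\kappa$. It accepts a renewal process with gaps $Y=\kappa+\mathrm{Exp}(\rho)$.

The thresholds $S_j/S$ then rise to $1$ in steps of at most $2/\sqrt K$. The uncertainty in Lemma 6 is $3\varepsilon/S=o(1)$. So the thresholds pass the pairwise distances one at a time, in increasing order. Whenever they pass the distance between two current neighbors, the later one is discarded. This is the coalescence rule, and Lemma 7 gives $g$.

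For $\kappa=1$ the sum vanishes. For $\kappa=0$ it equals $\int_0^1(1-e^{-\rho y})\,dy$. ∎

The value $g(\rho,1)$ is the blocking formula of [2, Theorem 1] for unit deterministic service. At the other extreme, blocking beats preemption by $e^\rho/\rho-g(\rho,0)=2(\sinh\rho-\rho)/\rho>0$.

## VII. Numerical results

The table evaluates the limit of $(\Delta-L(0))/S$ as $K\to\infty$, for identical links with $\delta=0.2$ and $L(2K)\le q^{\sqrt K}$. The entries come from the formulas above, not from simulation.

| Scheme | $n/K\to0$ | $n=K$ | $n/K\to\infty$ |
|---|---|---|---|
| Optimal, $\lambda S\to\infty$ | $1.5$ | $1.362$ | $(1+\sqrt2)/2\approx1.207$ |
| Best loss policy, $\lambda S\to\infty$ | $1.5$ | $1.5$ | $1.5$ |
| Blocking, then $\rho\to\infty$ | $1.5$ | $1.792$ | $2$ |
| Preemption at its best load $\rho=1$ | $e$ | $e$ | $e$ |

On short lines, blocking at high load is optimal to first order, in agreement with the recommendation of [2]. When $n=K$ the four rows differ in the leading term of the total age, which is about $4.47K$, $4.80K$, $5.49K$ and $7.69K$, respectively. When $n\gg K$, the unavoidable travel time $L(0)$ dominates, and the table compares the excess over it.

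## VIII. Conclusion

For long, frequent updates with free headers, on lines with $L(2K)\le q^{\sqrt K}$, the minimum age is the average of the times needed to send one update and two. Blocking remains at least as good as preemption, to first order, at every fixed load. On long lines of identical links, however, no rule for choosing between them is optimal. The source should sample fast enough for consecutive updates to collide, and the newer update should wait behind the older one.

Three questions remain open here. Our bounds on $\Delta^*$ differ by $1/\lambda$, so they do not determine the optimum when $\lambda S$ stays bounded. We have not identified the true order of the error in (11). Finally, the lower bound holds whether or not headers are charged, but we do not know the optimum when they are.
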